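# REINFORCE Is Near-Optimal for Sparse-Reward Pursuit Under Every State Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are rare, slow learning may be the fault of the task or of the learning rule. We separate the two in the target pursuit model of Vastola and Rajan, with hit-or-miss rewards. For every state distribution with exponential tails and every reward schedule, we give a formula for the number of episodes the best possible algorithm needs, up to polynomial factors. We then prove that REINFORCE, with a fixed learning rate and undirected exploration noise, needs only a polynomial factor more. This holds even when the optimal number is exponentially large. The proof rests on an exact property of the model: at any learning rate, REINFORCE is a reversible Markov chain with a Gaussian equilibrium. Evaluating the formula shows that temporal sparsity is not benign. Against a maneuvering target, the exponential cost depends only on the product of the reward's precision and the longest wait between rewards. It also shows that implicit curricula come from easy states, and that high feature variance cannot replace them.

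## 1 Introduction

An agent that is almost never rewarded has little to learn from. But it is rarely clear how much of the resulting delay is unavoidable. Policy gradient methods explore blindly, and with binary rewards and no baseline they discard every failure. A more careful algorithm might be exponentially faster.

Vastola and Rajan (2026) introduced a pursuit task in which such questions can be posed precisely. They analyzed the averaged dynamics of REINFORCE (Williams, 1992) and reached three conclusions. Small targets (*spatial sparsity*) slow learning exponentially. Long action sequences before a reward (*temporal sparsity*) do not. And variable state features can act as an *implicit curriculum*. Their limit uses infinitely many episodes and one learning rule, so it does not say how much experience the task requires.

How many episodes are necessary? Does REINFORCE need many more? Which environments supply their own curriculum? Earlier theory answers parts of these questions in other settings. Dann et al. (2022), Li et al. (2023) and Xu et al. (2024) give conditions under which undirected exploration succeeds. Huang et al. (2026) show that gaps in task difficulty cause plateaus in policy gradient dynamics. Closest to our work, Mousavi-Hosseini and Erdogdu (2026) prove that policy gradient variants are minimax optimal for discrete sequences, in the worst case over a class of distributions with a margin. We want optimality for *each* state distribution, because whether a curriculum exists depends on the particular distribution.

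In this paper, we answer all three questions for the pursuit task. Our contributions are the following:

- **One bottleneck sets the cost of learning.** An explicit quantity $H$ determines the minimax number of episodes, for any state distribution and reward schedule. (Sec. 3)
- **REINFORCE attains this cost.** Its updates satisfy detailed balance exactly, and we use this to prove a bound that is linear in $H$ up to logarithms. (Sec. 4)
- **The two kinds of sparsity trade off.** We compute the exponential rate for every reward schedule against a maneuvering target, and the optimal use of $K$ rewards against a straight-moving one. (Sec. 5)
- **Curricula come from easy states.** Gaussian features cost the exponential of a channel capacity, while randomizing the target's speed makes learning polynomial. (Sec. 6)

In this model, then, every exponential slowdown of suitably randomized REINFORCE is a property of the task.

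## 2 Mathematical formulation

We follow Vastola and Rajan, but allow general state distributions and several rewards per episode. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Lengths are measured in units of the target width $1/\sqrt\kappa$.

**Task structure.** The agent moves in $\mathbb R^D$. An episode has $K$ reward times, with states $z_1,\dots,z_K\in\mathbb R^F$. These have an arbitrary joint law and are drawn afresh in each episode. At reward time $k$ the target is at $W^fz_k$, and the agent is at a position $x_k$ of its choice. The matrix $W^f\in\mathbb R^{D\times F}$ is unknown, with $\|W^f\|\le R$ for a given $R\ge1$. A constant feature provides a bias.

Let $\mu$ be the law of $z_k$ for a uniformly random $k$. The agent is tested on states from a law $\nu$, typically that of $z_K$. We assume
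$$\mathbb E_\mu e^{|z|}\le5,\qquad \mathbb E_\nu|z|^2\le1. \tag{1}$$
Any laws with exponential tails satisfy (1) after rescaling $z$ and $R$.

**Reward structure.** The reward $r_k\in\{0,1\}$ equals $1$, a *hit*, with probability $\rho(x_k-W^fz_k)$, where $\rho(y):=e^{-|y|^2/2}$. Up to a constant, its mean is the target term of Vastola and Rajan, so the averaged dynamics agree. Some such noise is needed, since the exact value of $\rho$ would reveal the distance to the target from any range. We omit the effort penalty, which their convergence time formulas also neglect.

**Cost of learning.** A *learner* sees the states and picks each position using all past observations and private randomness. After $N$ episodes it outputs any map $\hat x:\mathbb R^F\to\mathbb R^D$. Its *loss* is the miss probability $\mathbb E_\nu[1-\rho(\hat x(z)-W^fz)]$. A linear policy $W$ with error $A=W-W^f$ has loss
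$$L(A):=\mathbb E_\nu[1-\rho(Az)].$$
Let $N_*(\epsilon)$ be the least $N\ge1$ for which some learner has loss at most $\epsilon$ with probability at least $3/4$, for every admissible $W^f$. That learner may know the state distribution.

**Policy learning dynamics.** Given a budget of $N\ge3$ episodes, set $J:=\lceil\log N\rceil$ and $\sigma_j^2:=e^{2j/D}-1$. In each episode our agent picks one reward time uniformly, with state $z$, and ignores the others. It draws $j$ uniformly from $\{1,\dots,J\}$ and moves to $Wz+\xi$, where $\xi\sim\mathcal N(0,\sigma_j^2I)$. On receiving the reward $r$, it updates
$$W\leftarrow W+\gamma(z)\,r\,\xi z^T,\qquad \gamma(z):=\frac{2\eta}{1+\eta|z|^2}. \tag{2}$$
The score of the policy is $\xi z^T/\sigma_j^2$. So (2) is REINFORCE with a step proportional to the noise variance, as Williams (1992) suggested, and normalized by the size of the input. The entries of $W_0$ are independent $\mathcal N(0,\eta)$. The output $\hat W$ is a uniformly random iterate among $W_0,\dots,W_{N-1}$.

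With a terminal reward, (2) covers the $M$-step policy of Vastola and Rajan. Take episodes of unit length and velocities $u_t\sim\mathcal N(W_tz,M\sigma_j^2I)$. The endpoint is $Wz+\xi$, where $W$ is the mean of the $W_t$, and the $M$ scores sum to $\xi z^T/\sigma_j^2$. With their scaling of the learning rate by $M$, the mean $W$ follows (2) for every $M$.

## 3 A single bottleneck sets the cost of learning for all algorithms

**Useful states are neither solved nor hopeless.** Suppose the agent's squared error on a state is $t$. With isotropic noise of variance $v-1$, it hits with probability $v^{-D/2}e^{-t/(2v)}$. The best noise level gives
$$h(t):=\max_{v\ge1}v^{-D/2}e^{-t/(2v)}=\begin{cases}e^{-t/2},&t\le D,\\ (D/(et))^{D/2},&t\ge D.\end{cases}$$
A hit teaches little when $t$ is already small. We therefore define
$$\varphi(t):=\min(1,t)\,h(t),\qquad \mathcal I(A):=\mathbb E_\mu\,\varphi(|Az|^2).$$
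The *bottleneck* is set by the least informative error that still matters:
$$\boxed{\ \frac1{H(\epsilon)}:=\inf\big\{\mathcal I(A):\ \|A\|\le R,\ L(A)>\epsilon\big\}.\ } \tag{3}$$
We set $H=1$ if there is no such $A$. Always $H\in[1,\infty]$.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for every task satisfying (1) and every $\epsilon\in(0,1/4)$,*
$$\frac{c_1\,H(4\epsilon)}{K\log(eH(4\epsilon))}\ \le\ N_*(\epsilon)\ \le\ c_2\,D^4F^2\,H(\epsilon/2)\,\log^3\!\big(2DFR\,H(\epsilon/2)\big).$$

If $H(4\epsilon)=\infty$, the left side is read as infinite.

**Why the bounds meet.** For the lower bound (Appendix B), we hide the target by randomly rotating and shrinking a matrix $A$. States with small $|Az|$ reveal little about the rotation. On states with large $|Az|$, no choice of position hits much more often than isotropic noise does. For the upper bound (Appendix C), we precondition (2). Each informative hit then increases a log-determinant whose total growth is small.

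**A criterion for implicit curricula.** Let $m_u(A)$ be the $\mu$-probability that $\varphi(|Az|^2)\ge u$. Then $u\,m_u(A)\le\mathcal I(A)\le m_u(A)+u$. Hence $H$ is polynomially bounded exactly when, for some inverse polynomial $u$, every $A$ in (3) has $m_u(A)\ge u$. In words, **polynomial learning is possible exactly when every inadequate policy meets enough states of intermediate difficulty.**

## 4 Detailed balance lets REINFORCE attain this cost

The rule (2) stores nothing except $W$. Rare informative hits must compete with frequent hits on solved states, each of which perturbs the weights. An analysis that compares the useful drift with this total noise needs $\eta$ of order $1/H$, and gives $H^2$ episodes. The following exact property lets us avoid that comparison.

**REINFORCE has a Gaussian equilibrium.**

**Theorem 2.** *For every $\eta>0$ and every $\mu$, the error $A=W-W^f$ under (2) is a Markov chain that is reversible with respect to $\pi:=\mathcal N(0,\eta I_{DF})$.*

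*Proof.* Fix $z$ and $j$, and write $y=Az$, $\gamma=\gamma(z)$ and $c=\gamma|z|^2$. The map $(A,\xi)\mapsto(A',\xi'):=(A+\gamma\xi z^T,-\xi)$ is a volume-preserving involution. Expanding the squares gives
$$\frac{\|A'\|^2}{\eta}+|A'z+\xi'|^2-\frac{\|A\|^2}{\eta}-|Az+\xi|^2=\Big(\frac\gamma\eta+c-2\Big)\big(2y^T\xi+c|\xi|^2\big).$$
This vanishes because $\gamma/\eta+c=2$. So the involution preserves $\pi(A)\rho(Az+\xi)$. It also preserves the density of $\xi$, which is even. Hence the equilibrium flux of hits from $A$ to $A'$ equals the flux from $A'$ to $A$. Misses leave $A$ fixed. Averaging over $z$ and $j$ finishes the proof. ∎

The learning rate is thus a temperature. The state distribution and the noise levels affect only how fast equilibrium is approached.

**The same bottleneck controls REINFORCE.** Our main result bounds the time this takes.

**Theorem 3.** *For every task satisfying (1), and all $\epsilon\in(0,1)$, $\eta>0$ and $N\ge3$, the output of (2) satisfies*
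$$\Pr\big[L(\hat W-W^f)>2\epsilon\big]\ \le\ \frac{3000J^7}{\epsilon}\left(\eta RDF+\frac{R^3D\sqrt F}{\eta}\sqrt{\frac{H(\epsilon)}N}\right). \tag{4}$$
*In particular, with $\eta=\epsilon/(24000J^7RDF)$, REINFORCE has loss at most $2\epsilon$ with probability at least $3/4$ after*
$$N=\tilde O\big(R^8D^4F^3\epsilon^{-4}\,H(\epsilon)\big)$$
*episodes. Here $\tilde O$ hides a fixed power of the logarithm of its argument.*

Neither this learning rate nor the noise depends on the state distribution. By Theorem 1, **if any algorithm reaches loss $\epsilon/4$ in $N_0$ episodes, REINFORCE reaches loss $2\epsilon$ in $N_0\cdot\mathrm{poly}(D,F,K,R,1/\epsilon,\log N_0)$ episodes.**

**How reversibility is used.** The relative entropy to equilibrium starts at no more than $R^2/(2\eta)$. By reversibility, every state contributes a nonnegative amount to its decrease, so solved states cannot cancel the progress made on rare ones. The main difficulty is that the informative errors may be far smaller than the equilibrium fluctuations on each individual state. Appendix D pools these errors across states before comparing them with the noise.

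## 5 Spatial and temporal sparsity act through their product

Vastola and Rajan vary the number of actions while keeping a single reward. Theorems 1 and 3 confirm that this does not change the cost of learning to reach the target. We now vary the rewards. Episodes have unit length, and the target starts at the agent's position. Proofs are in Appendix E.

**Maneuvering targets.** Let the target have an unknown velocity $w_m$ during step $m\in\{1,\dots,M\}$, with $\frac1M\sum_m|w_m|^2\le R^2$. This is our model with $F=M$ and $W^f=(w_1,\dots,w_M)/\sqrt M$. The state after step $m$ has its first $m$ entries equal to $1/\sqrt M$ and the rest zero. Rewards come after steps $m_1<\dots<m_K=M$, and the agent is tested at the end. With $m_0=0$, let $\Delta:=\max_k(m_k-m_{k-1})/M$ be the longest wait for a reward.

**Corollary 4.** *If $R^2\Delta\ge2$ and $\epsilon\le1/2$, then*
$$\frac1{h(R^2\Delta)}\le H(\epsilon)\le\frac{eKD}{\epsilon}\cdot\frac1{h(R^2\Delta)}.$$

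In physical units $R^2=\kappa V^2$, where $V$ bounds the target's root-mean-square speed. For $2\le\kappa V^2\Delta\le D$ and $\epsilon\le1/8$, both the optimal learner and REINFORCE therefore need
$$\exp\big(\kappa\Delta V^2/2\big)$$
episodes, up to polynomial factors. **Doubling the longest wait has the same effect on the exponent as doubling the precision $\kappa$.** Intermediate rewards are known to remove exponential costs in sequence models (Mousavi-Hosseini and Erdogdu, 2026; Fu et al., 2026). Corollary 4 gives the exact rate for pursuit, for every schedule and over all learners.

**Straight-moving targets.** Now let $z_k=\tau_kw$, where $w$ is the episode's feature vector and $\tau_1\le\dots\le\tau_K=1$ are the reward times. Let $\nu$ be the law of $w$.

**Corollary 5.** *(a) If $|w|\le1$, two rewards at times $1/R$ and $1$ give $H(\epsilon)\le2R^2/\epsilon$, in every dimension.*

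*(b) Let $F=1$ and $w=1$, and fix $D$, $K$ and $\epsilon<1/4$. As $R\to\infty$, the best choice of reward times gives*
$$N_*(\epsilon)=R^{\alpha_K+o(1)},\qquad \alpha_K=\frac{2D}{2K+(K-1)D}.$$

A terminal reward alone costs $R^D$ episodes. **One additional reward lowers the exponent from $D$ to less than $2$.**

## 6 Implicit curricula come from easy states, not from high variance

We return to a single reward, with $\mu=\nu$. Proofs are again in Appendix E.

**Gaussian features cost the exponential of a capacity.** Let $z\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le1$, and define
$$\mathcal C:=\max_{\|A\|\le R}\tfrac12\log\det(I+A\Sigma A^T).$$
This is the capacity formula of a Gaussian vector channel with power $R^2$ (Telatar, 1999), restricted to inputs of rank at most $D$.

**Corollary 6.** *If $\mathcal C\ge1$ and $\epsilon\le1/2$, then $e^{\mathcal C}/(7\mathcal C)\le H(\epsilon)\le4e^{\mathcal C}/\epsilon$.*

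For $\Sigma=I/F$, concavity gives $\mathcal C=\frac k2\log(1+\frac{R^2}{kF})$ with $k=\min(D,F)$. For example, $R=F=D$ costs $2^{D/2}$ episodes up to polynomial factors. Increasing the variance only increases $\mathcal C$.

**No features shorten the search for a bias.**

**Corollary 7.** *Suppose one feature equals a constant $z_0>0$, and let $d=Rz_0$. If $d^2\ge2$ and $\epsilon\le1/2$, then $H(\epsilon)\ge1/h(d^2)$, whatever the other features are. The resulting lower bound on $N_*$ holds even if their weights have any fixed, known value.*

For $d^2\ge D$ this bound is $(ed^2/D)^{D/2}$. Exploration noise already attains it, up to polynomial factors, with no features at all. The weight growth found by Vastola and Rajan can stand in for such noise, but cannot beat this bound. In particular, their cubic dependence on $d$ has no counterpart in episode counts when $D>3$.

**Variable speed does give a curriculum.**

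**Corollary 8.** *Let $z=sw$, where $w$ satisfies (1) and $s$ is independent and uniform on $[0,1]$. Then $H(\epsilon)\le15R\,\epsilon^{-3/2}$.*

Applied to the example above, **letting the target sometimes move slowly turns an exponentially hard task into one that REINFORCE learns in polynomially many episodes.**

## 7 Discussion

We determined the episode cost of sparse-reward pursuit up to polynomial factors, and showed that REINFORCE attains it. A small target, a long wait between rewards and a lack of slow targets all hurt for the same reason. Each lets a wrong policy exist that is nearly perfect on some states and nearly hopeless on the rest.

**Relation to general theories.** The decision-estimation coefficient bounds the cost of general interactive problems through a min-max program (Foster et al., 2021, 2023). Our lower bound borrows its comparison with a reference model in Hellinger distance. What is new here is the explicit formula (3), and the fact that a rule with no planning attains it. Constant-step stochastic gradient methods are known to have approximately Gaussian equilibria near an optimum (Mandt et al., 2017). Theorem 2 is exact and global, although the expected reward is not concave.

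**Limitations.** The polynomial factors are large and have not been optimized. In particular, the sharp powers of $R$ in Corollary 5(b) use the preconditioned learner. Our upper and lower bounds evaluate $H$ at accuracies that differ by a constant factor, and our guarantees concern a random iterate. The model is linear and open-loop, with no effort cost, and the proof of detailed balance uses the Gaussian reward profile. We make no claim about tasks in which actions change future states.

## Appendix A. Elementary estimates

This appendix collects facts used throughout. Define
$$v_j:=e^{2j/D},\qquad a_j:=1-\frac1{v_j},\qquad p_j(t):=e^{-j-t/(2v_j)},\qquad \bar p:=\frac1J\sum_{j=1}^Jp_j.$$
Note that $p_j\le1/e$, that $1/(2D)\le a_j\le1$, and that $e^{-J}\le1/N$.

**Lemma 9.**

- *(a) Given $y=Az$ and $j$, the agent hits with probability $p_j(|y|^2)$. Given also a hit, $\xi\sim\mathcal N(-a_jy,a_jI)$.*
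- *(b) $h\le eJ\bar p+e^{-J}$.*
- *(c) $h$ is decreasing, and $u\mapsto\log h(u^2)$ is $\sqrt D$-Lipschitz.*
- *(d) For $0<\theta\le1$, $\mathcal I(A)\ge\theta^D\mathcal I(\theta A)$ and $L(\theta A)\ge\theta^2L(A)$.*
- *(e) $\sqrt{1-\rho(x-x')}$ is a metric on $\mathbb R^D$, and $\sqrt{L(A)}\le\sqrt{L(B)}+\|A-B\|/\sqrt2$.*

*Proof.* (a) Complete the square in $|\xi|^2/\sigma_j^2+|y+\xi|^2$.

(b) Let $v$ attain the maximum defining $h(t)$. If $v>v_J$, then $h(t)\le e^{-J}$. Otherwise $v_{j-1}\le v\le v_j$ for some $j\in\{1,\dots,J\}$, and $h(t)\le e\,p_j(t)$.

(c) The derivative of $\log h(u^2)$ is $-\min(u,D/u)$.

(d) Replacing $v$ by $v/\theta^2$ shows that $h(\theta^2t)\le\theta^{-D}h(t)$, which gives the first claim. The second follows from concavity of $1-e^{-t/2}$.

(e) The Gaussian kernel is positive definite, so $1-\rho(x-x')$ is a squared distance in a Hilbert space. Minkowski's inequality gives $\sqrt{L(A)}\le\sqrt{L(B)}+\sqrt{L(A-B)}$. By (1), $L(A-B)\le\|A-B\|^2/2$. ∎

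## Appendix B. Lower bound for arbitrary learners

Fix $A$ with $\|A\|\le R$ and $L(A)>4\epsilon$. Let $\psi(u):=u\log(e/u)$, with $\psi(0)=0$. This function is concave and increasing on $[0,1]$. We show that every learner fails with probability above $1/4$, for some target, whenever
$$4NK\,\psi(\mathcal I(A))\le10^{-4}. \tag{5}$$
Letting $\mathcal I(A)$ approach $1/H(4\epsilon)$ then gives the lower bound of Theorem 1.

### B.1 A random target and a reference environment

Let $W^f=\theta UA$, where $U$ is a uniformly random orthogonal matrix. The scalar $\theta$ is independent of $U$, with density proportional to $\theta^{D-1}$ on $[1/2,1]$.

In the *reference environment*, position $x$ in state $z$ is rewarded with probability $\rho(x)$ if $|Az|\le1$, and never otherwise. Let $Q$ be the joint law of $W^f$ and a run of the learner in the reference environment. Under $Q$, the run is independent of $W^f$.

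By Lemma 9(e), the losses of any fixed output against $W^f$ and $-W^f$ sum to at least $L(2W^f)/2\ge L(A)/2>2\epsilon$. Since $W^f$ and $-W^f$ have the same law,
$$Q(\text{loss}>\epsilon)\ge1/2. \tag{6}$$

### B.2 Information in one reward

Fix $x$ and $z$, and put $t=|Az|^2$. Let $p$ and $q$ be the true and reference laws of the reward, and let $d:=\sum_{r}(\sqrt{p(r)}-\sqrt{q(r)})^2$. We claim that
$$\mathbb E_{W^f}\,d\le4\psi(\varphi(t)). \tag{7}$$

**Easy states.** Suppose $t\le1$. The curve $u\mapsto(e^{-u^2/4},(1-e^{-u^2/2})^{1/2})$ has squared speed $u^2/(4(e^{u^2/2}-1))\le1/2$. The numbers $|x-W^fz|$ and $|x|$ differ by at most $\sqrt t$. So $d\le t/2\le\varphi(t)$.

**Hard states.** Suppose $t>1$. Then $d=2-2\sqrt{1-p(1)}\le2p(1)$. The point $W^fz$ is uniform on a shell that fills at least half of the ball of radius $\sqrt t$. Among balls of a given radius, the centered one has the largest standard Gaussian measure (Anderson, 1955). Hence
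$$\mathbb E_{W^f}\,\rho(x-W^fz)\le2\int_0^1e^{-u^{2/D}t/2}\,du\le2\int_0^1\min\Big(1,\frac{h(t)}u\Big)du=2\psi(h(t)).$$
The second inequality takes $v=u^{-2/D}$ in the definition of $h$. Since $\varphi(t)=h(t)$ here, (7) follows.

### B.3 Change of measure

Number the rewards $r_1,\dots,r_{NK}$. Let $p_i,q_i,d_i$ be the quantities above for reward $i$. By independence under $Q$, (7) and Jensen's inequality, condition (5) gives $\mathbb E_Q\sum_id_i\le10^{-4}$.

Put $Y_i:=\sqrt{p_i(r_i)/q_i(r_i)}-1$. Given $W^f$ and everything before $r_i$, this variable has mean $-d_i/2$ and second moment at most $d_i$ under $Q$. Let $X:=|\sum_iY_i|+\sum_iY_i^2$. Orthogonality of martingale increments gives
$$\mathbb E_QX\le10^{-2}+\tfrac32\cdot10^{-4},\qquad\text{so}\qquad Q(X>0.1)\le0.11.$$
When $X\le0.1$, each $|Y_i|<1/2$, so $\log(1+Y_i)\ge Y_i-Y_i^2$. The likelihood ratio $\prod_i(1+Y_i)^2$ is then at least $e^{-0.2}$. By (6), the true failure probability, averaged over $W^f$, is at least $e^{-0.2}(0.5-0.11)>1/4$. ∎

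## Appendix C. Upper bound with preconditioning

Write $H=H(\epsilon)$ and $\ell:=\log(1+80NR^2)$. We show that loss $2\epsilon$ is reached with probability at least $3/4$ when
$$N\ge10^4D^4F^2\ell^3H. \tag{8}$$
Replacing $\epsilon$ by $\epsilon/2$ gives the upper bound of Theorem 1.

Set $\beta:=3DF\ell$ and $\lambda_0:=9D^2\beta/R^2$. The learner explores as in Sec. 2. It starts from $W_0=0$ and $S_0=\lambda_0I$, updates
$$S_{i+1}=S_i+r\,a_jzz^T,\qquad W_{i+1}=W_i+r\,\xi z^TS_{i+1}^{-1},$$
and outputs a uniformly random iterate. This is a debiased, recursive form of reward-weighted regression (Peters and Schaal, 2007).

### C.1 The error stays bounded

On a hit, Lemma 9(a) gives $\xi=-a_jA_iz+\sqrt{a_j}\,\zeta$ with $\zeta$ conditionally standard normal. By induction,
$$A_iS_i=-\lambda_0W^f+X_i,$$
where $X_i$ is the sum of $\sqrt{a_j}\,\zeta z^T$ over the hits so far.

We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). For each fixed $\Theta\in\mathbb R^{D\times F}$, the process $\exp(\langle\Theta,X_i\rangle-\frac12\operatorname{tr}\Theta(S_i-S_0)\Theta^T)$ is a martingale with mean one. Averaging over $\Theta$ with independent $\mathcal N(0,1/\lambda_0)$ entries gives the martingale
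$$\det(S_i/\lambda_0)^{-D/2}\exp\big(\tfrac12\|X_iS_i^{-1/2}\|^2\big).$$
By the maximal inequality, it stays below $16$ with probability at least $15/16$.

By (1), $\mathbb E_\mu|z|^2\le5$. So with probability at least $15/16$, the $N$ states used satisfy $\sum|z|^2\le80N$, which implies $\log\det(S_N/\lambda_0)\le F\ell$. On both events, $\|X_iS_i^{-1/2}\|^2\le DF\ell+2\log16\le\beta$. Therefore, with probability at least $7/8$, all $i\le N$ satisfy
$$\|A_i\|\le R\Big(1+\frac1{3D}\Big),\qquad \|A_iS_i^{1/2}\|^2\le(\sqrt{\lambda_0}R+\sqrt\beta)^2\le\Gamma:=16D^2\beta. \tag{9}$$

### C.2 Bad iterates increase the determinant

Let $E_i$ be the event that (9) holds at time $i$ and $L(A_i)>2\epsilon$. It is determined by the first $i$ episodes. On $E_i$, apply Lemma 9(d) with $\theta=(1+1/(3D))^{-1}$. The matrix $\theta A_i$ is admissible in (3), so $\mathcal I(A_i)\ge e^{-1/3}/H$.

Put $t=|A_iz|^2$. By (9), $z^TS_i^{-1}z\ge t/\Gamma$. A hit therefore increases $\log\det S$ by
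$$\log(1+a_jz^TS_i^{-1}z)\ge\frac{\min(1,t)}{4D\Gamma}.$$
By Lemma 9(b), the conditional expected increase on $E_i$ is at least
$$\frac{\mathcal I(A_i)-1/N}{4eJD\Gamma}\ge\frac1{8eJD\Gamma H}.$$
All increments are nonnegative, and $\mathbb E\log\det(S_N/\lambda_0)\le F\ell$ by Jensen's inequality. Since $J\le\ell$,
$$\sum_{i<N}\Pr(E_i)\le8eJD\Gamma HF\ell\le1044\,D^4F^2\ell^3H.$$
By (8) this is at most $N/8$. The output thus fails with probability at most $1/8+1/8$. ∎

## Appendix D. REINFORCE at a finite learning rate

Here we prove Theorem 3. Write $H=H(\epsilon)$, and set
$$n:=DF,\quad\Lambda:=2J^2,\quad\delta:=\frac{\sqrt\epsilon}{4J^2},\quad Z:=5\sqrt{nJ},\quad\lambda:=\frac1H.$$
We may assume that the right side of (4) is less than $1$. This implies
$$\eta J^2<1,\qquad8\eta nJ\le\delta^2,\qquad4J^2\eta Z\le1,\qquad N\ge28J^3R^2H. \tag{10}$$

Let $P$ be the transition operator of the chain, and let $f_i$ be the density of $A_i$ with respect to $\pi$. By Theorem 2, $f_{i+1}=Pf_i$. We write $\mathbb E_{z,j}$ for the average over $z\sim\mu$ and uniform $j$, **with the indicator of $0<|z|\le J$ included**.

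### D.1 Confinement and entropy dissipation

**The error stays near the ball.** Since $A_0\sim\mathcal N(-W^f,\eta I)$ and $P$ contracts $L^p(\pi)$, we have $\|f_i\|_p\le\exp((p-1)R^2/(2\eta))$ for all $p\ge1$. Put $u=R+\delta/2$. By (10), $\sqrt{\eta n}\le\delta/2$, so Gaussian concentration gives $\pi(\|A\|>R+\delta)\le e^{-u^2/(2\eta)}$. Hölder's inequality with $p=u/R$ yields
$$\Pr(\|A_i\|>R+\delta)\le e^{-(u-R)^2/(2\eta)}=e^{-\delta^2/(8\eta)}\le1/N. \tag{11}$$

**The total dissipation is bounded.** This step follows the entropy method of Guo et al. (1988). Let $\mathcal E(g):=\mathbb E[(g(A')-g(A))^2]$, where $A\sim\pi$ and $A'\sim P(A,\cdot)$. For a probability measure $m$, write $\mathrm{Ent}_mf:=m(f\log f)-m(f)\log m(f)$.

We have $\mathrm{Ent}_mf\ge\mathrm{Var}_m\sqrt f$. Indeed, after scaling to $m(f)=1$, Jensen's inequality gives $m(f\log f)\ge-2\log m(\sqrt f)\ge1-m(\sqrt f)^2$.

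The chain stays put with probability at least $1-1/e>1/2$. Hence $\mathrm{Var}_{P(A,\cdot)}\,g\ge\frac12\int(g(A')-g(A))^2P(A,dA')$. By stationarity of $\pi$,
$$\mathrm{Ent}_\pi f-\mathrm{Ent}_\pi Pf=\int\mathrm{Ent}_{P(A,\cdot)}f\ \pi(dA)\ge\tfrac12\mathcal E(\sqrt f).$$
Since $\mathrm{Ent}_\pi f_0=\|W^f\|^2/(2\eta)$, summing gives
$$\sum_{i<N}\mathcal E(\sqrt{f_i})\le R^2/\eta. \tag{12}$$

**Each state contributes separately.** Fix $j$ and $0<|z|\le J$. Under $\pi$, the components $y=Az$ and $A_\perp=A(I-zz^T/|z|^2)$ are independent. A hit leaves $A_\perp$ fixed. Given a hit, $y$ is a centered isotropic Gaussian, and by Lemma 9(a) it moves to
$$y'=(1-ca_j)y+c\sqrt{a_j}\,\zeta,\qquad c=\gamma(z)|z|^2\in[\eta|z|^2,1],$$
with $\zeta$ standard normal. By the proof of Theorem 2, $y'$ has the same law as $y$.

This Gaussian transition multiplies Hermite polynomials of degree $k$ by $(1-ca_j)^k$. So the mean squared change of any function of $y$ is at least $2ca_j$ times its variance. Let $\bar g_{z,j}$ be the conditional mean of $g(A)$ given $A_\perp$ and a hit. It depends on $A$ only through $A_\perp$. Since $2ca_j\ge\eta|z|^2/D$,
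$$\mathcal E(g)\ge\frac\eta D\ \mathbb E_{z,j}\Big[|z|^2\int(g-\bar g_{z,j})^2\,p_j(|Az|^2)\,d\pi\Big]. \tag{13}$$

### D.2 A bad policy has error in well-sampled directions

Define
$$C(A):=\mathbb E_{z,j}\big[p_j(|Az|^2)\,zz^T\big],\qquad\Pi(A):=C(A)\big(C(A)+\lambda I\big)^{-1},\qquad q(A):=\operatorname{tr}A\Pi(A)A^T.$$
The matrix $\Pi$ satisfies $0\preceq\Pi\preceq I$. It is a soft projection onto the feature directions that hits sample at rate at least $1/H$.

**Lemma 10.** *The map $\Pi$ is $\Lambda$-Lipschitz from the Frobenius norm to the operator norm. If $\|A\|\le R+\delta$ and $L(A)>2\epsilon$, then $q(A)>\delta^2$.*

*Proof.* Put $u=|y|^2/(2v_j)$. The gradient of $y\mapsto\log(p_j(|y|^2)+e^{-J})$ has norm at most $\sqrt{2u}\min(1,e^{J-u})\le\sqrt{2J}$. For $|z|\le J$, the function $\log(p_j(|Az|^2)+e^{-J})$ is therefore $\Lambda$-Lipschitz in $A$. Also $e^{-J}\mathbb E_{z,j}[zz^T]\preceq(J^2/N)I$. It follows that
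$$C(B)+\lambda'I\preceq e^{\Lambda\|A-B\|}\big(C(A)+\lambda'I\big)\qquad\text{for all }\lambda'\ge J^2/N. \tag{14}$$
By (10) we may take $\lambda'=\lambda$. Since $I-\Pi=\lambda(C+\lambda I)^{-1}\preceq I$, inverting (14) in both directions gives $\|\Pi(A)-\Pi(B)\|_{\rm op}\le e^{\Lambda\|A-B\|}-1$. Subdividing the segment from $A$ to $B$ gives the Lipschitz bound.

Now suppose $\|A\|\le R+\delta$ and $q(A)\le\delta^2$. Remove the well-sampled part of the error by setting
$$B:=\frac R{R+\delta}\,A\,(I-\Pi(A)).$$
Then $\|B\|\le R$. Since $\|A\Pi(A)\|^2\le q(A)$, also $\|A-B\|\le2\delta\le1/\Lambda$. From $(I-\Pi)C(I-\Pi)\preceq\lambda\Pi$ we get $\operatorname{tr}BC(A)B^T\le\lambda\delta^2$. Applying (14) with $\lambda'=J^2/N$,
$$\operatorname{tr}BC(B)B^T\le e\big(\lambda\delta^2+J^2R^2/N\big).$$
By (1), $\mu(|z|>J)\le5/N$. Lemma 9(b) and (10) now give
$$\mathcal I(B)\le eJ\operatorname{tr}BC(B)B^T+\frac6N\le\frac{e^2}{16H}+\frac{14J^3R^2}N<\frac1H.$$
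By (3), this forces $L(B)\le\epsilon$. Lemma 9(e) then gives $L(A)\le(\sqrt\epsilon+\sqrt2\delta)^2<2\epsilon$. ∎

### D.3 Such error forces dissipation

Fix $i$, and write $f=f_i$ and $g=\sqrt f$. Put $s:=\eta/R$. We represent $\pi$ as the law of
$$A=B+s\zeta,\qquad B\sim\mathcal N(0,(\eta-s^2)I),\quad\zeta\sim\mathcal N(0,I),$$
with $B$ and $\zeta$ independent $D\times F$ matrices. In this subsection $\mathbb E$ refers to this law, and $f$, $g$ and $\bar g=\bar g_{z,j}$ are evaluated at $A$. Let $\chi$ be the indicator that $\|\zeta\|\le Z$ and $\|B\|\le3R$. We bound from both sides the $f$-weighted mean of
$$T:=\chi\,\langle\zeta,B\Pi(B)\rangle,\qquad|T|\le3RZ.$$

**Small dissipation makes the mean small.** Put $w:=p_j(|Bz|^2)$ and
$$G:=\mathbb E\,\mathbb E_{z,j}\big[\chi\,w\,|z|^2(g-\bar g)^2\big].$$
When $\chi=1$ and $|z|\le J$, we have $|Az|^2-|Bz|^2\le7J^2\eta Z\le2$, so $w\le e\,p_j(|Az|^2)$. By (13),
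$$G\le\frac{eD}\eta\,\mathcal E(g). \tag{15}$$

Let $U:=B(C(B)+\lambda I)^{-1}$. Then $B\Pi(B)=UC(B)$, so $T=\chi\,\mathbb E_{z,j}[w\,\langle\zeta z,Uz\rangle]$.

Fix $B$, $z$ and $j$, and consider the reflection $\zeta\mapsto\zeta(I-2zz^T/|z|^2)$. It preserves the law of $\zeta$, the indicator $\chi$ and the component $A_\perp$, and hence $\bar g$. It changes the sign of $\zeta z$. So we may subtract $\bar g^2$ from $f$:
$$\mathbb E[fT]=\mathbb E\,\mathbb E_{z,j}\big[\chi\,w\,(g^2-\bar g^2)\,\langle\zeta z,Uz\rangle\big].$$
When $\chi=1$, we have
$$|\zeta z|\le Z|z|,\qquad|Uz|\le\frac{3R|z|}\lambda,\qquad\mathbb E_{z,j}\big[w|Uz|^2\big]=\operatorname{tr}UC(B)U^T\le\frac{9R^2}{4\lambda}.$$
Write $g^2-\bar g^2=2g(g-\bar g)-(g-\bar g)^2$. Apply Cauchy–Schwarz to the first term, using $\mathbb Eg^2=1$, and bound the second directly. This gives $\mathbb E[fT]\le3RZ(\sqrt{GH}+GH)$. If $GH>1$ we use $|T|\le3RZ$ instead. In either case,
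$$\mathbb E[fT]\le6RZ\sqrt{GH}. \tag{16}$$

**Bad policies make the mean large.** Condition on $A$ with $\|A\|\le R+\delta\le2R$. Then $\zeta$ is Gaussian with mean $sA/\eta=A/R$ and covariance at most $I$. Hence $\langle\zeta,A\Pi(A)\rangle$ has mean $q(A)/R$ and second moment at most $20R^2$.

Since $Z\ge2+\sqrt n+\sqrt{2J}$, the event $\|\zeta\|>Z$ has conditional probability at most $1/N$. By Cauchy–Schwarz, removing it changes that mean by at most $5R/\sqrt N$. When $\|\zeta\|\le Z$, we have $\chi=1$, and Lemma 10 gives
$$\big|\langle\zeta,B\Pi(B)-A\Pi(A)\rangle\big|\le Z(1+2R\Lambda)sZ\le3\Lambda\eta Z^2.$$
Therefore
$$\mathbb E[T\mid A]\ge\frac{q(A)}R-3\Lambda\eta Z^2-\frac{5R}{\sqrt N}.$$

Let $b_i:=\Pr(\|A_i\|\le R+\delta,\ L(A_i)>2\epsilon)$. Integrate the last bound against $f\,d\pi$, using $q\ge0$ and Lemma 10. For larger $\|A\|$, use (11) and $|T|\le3RZ$. We obtain
$$\mathbb E[fT]\ge\frac{b_i\delta^2}R-3\Lambda\eta Z^2-\frac{8RZ}{\sqrt N}. \tag{17}$$

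### D.4 Finishing the proof

By (12), (15) and Jensen's inequality, the average of $\sqrt G$ over $i<N$ is at most $\sqrt{eD}\,R/(\eta\sqrt N)$. Combining (16) and (17), and averaging over $i$,
$$\frac1N\sum_{i<N}b_i\le\frac{3R\Lambda\eta Z^2}{\delta^2}+\frac{18R^3Z}{\eta\delta^2}\sqrt{\frac{DH}N}=\frac{2400J^7\eta RDF}\epsilon+\frac{1440J^{9/2}R^3D\sqrt F}{\eta\epsilon}\sqrt{\frac HN}.$$
Adding the probability $1/N$ from (11) gives (4). For the stated $\eta$, the first term of (4) equals $1/8$. The second is at most $1/8$ once $N\ge24000^4J^{28}R^8D^4F^3\epsilon^{-4}H$. ∎

## Appendix E. Calculation of bottlenecks

**Proof of Corollary 4.** For the lower bound, take an error velocity that is constant, of norm $R/\sqrt\Delta$, during the longest gap and zero elsewhere. Then $\|A\|=R$. The squared position error is $0$ at earlier reward times and $R^2\Delta$ at all others. So $\mathcal I(A)\le h(R^2\Delta)$, while $L(A)\ge1-1/e>\epsilon$.

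For the upper bound, let $\|A\|\le R$ and $L(A)>\epsilon$, so that $|Az_K|^2>2\epsilon$. Put $u=\sqrt{\epsilon/D}$, and let $k$ be the first index with $|Az_k|\ge u$. The position error starts at zero. By Cauchy–Schwarz, it changes by at most $R\sqrt\Delta$ across any gap. So $|Az_k|\le u+R\sqrt\Delta$. Lemma 9(c) gives $\varphi(|Az_k|^2)\ge u^2h(R^2\Delta)/e$, and this state has weight $1/K$ in $\mu$. ∎

**Proof of Corollary 5.** (a) Put $t=|Aw|^2\le R^2$. If $L(A)>\epsilon$, then $\mathbb Et>2\epsilon$. The early reward alone gives $\mathcal I(A)\ge\frac12e^{-1/2}\,\mathbb Et/R^2\ge\epsilon/(2R^2)$.

(b) Constants here may depend on $D$, $K$ and $\epsilon$. We have $\varphi(u^2)\asymp\min(u^2,u^{-D})$. The errors admissible in (3) are those with norm in $(d_0,R]$, for a constant $d_0>0$. So $H$ is comparable to the least $X\ge1$ for which the intervals
$$\big[X^{-1/2}/\tau_k,\ X^{1/D}/\tau_k\big],\qquad k=1,\dots,K,$$
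cover $(d_0,R]$. The last interval ends at $X^{1/D}$. Each of the others has endpoint ratio $X^{1/2+1/D}$. Covering therefore requires
$$R\le\max(1,d_0)\,X^{1/D+(K-1)(1/2+1/D)}=\max(1,d_0)\,X^{1/\alpha_K}.$$
Conversely, $X=R^{\alpha_K}$ and $\tau_k=X^{-(K-k)(1/2+1/D)}$ give adjoining intervals that cover $[X^{-1/2},R]$. Theorem 1 completes the proof. ∎

**Proof of Corollary 6.** Gaussian concentration gives $\mathbb Ee^{|z|}\le e^{3/2}$, so (1) holds. Let $A$ attain $\mathcal C$. Then $L(A)=1-e^{-\mathcal C}>\epsilon$, and
$$\mathbb E\,p_j(|Az|^2)=\det(v_jI+A\Sigma A^T)^{-1/2}\le e^{-\mathcal C}.$$
Lemma 9(b) holds for any integer $J\ge1$. Taking $J=\lceil\mathcal C\rceil$ gives $\mathcal I(A)\le7\mathcal Ce^{-\mathcal C}$.

Conversely, let $A$ be admissible in (3), and let $x_k$ be the eigenvalues of $A\Sigma A^T$. Put $m(u):=\mathbb Ee^{-u|Az|^2/2}=\prod_k(1+ux_k)^{-1/2}$. From $L(A)>\epsilon$ we get $\sum_kx_k>2\epsilon$, so
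$$\frac{m(1)^2}{m(2)^2}\ge1+\sum_k\frac{x_k}{1+x_k}\ge1+\epsilon.$$
Since $\varphi(t)\ge e^{-t/2}-e^{-t}$, it follows that $\mathcal I(A)\ge m(1)-m(2)\ge\frac\epsilon4m(1)\ge\frac\epsilon4e^{-\mathcal C}$. ∎

**Proof of Corollary 7.** Take $A$ of norm $R$, supported on the bias column. Then $|Az|=d$ for every state, so $\mathcal I(A)=h(d^2)$ and $L(A)>\epsilon$. The random targets of Appendix B are supported on the same column. A known contribution from the other columns can be subtracted from every position, so it does not affect that argument. ∎

**Proof of Corollary 8.** Let $A$ be admissible in (3), and put $t=|Aw|^2$. Integrating over $s\le\min(1,t^{-1/2})$ gives
$$\int_0^1\varphi(s^2t)\,ds\ge\tfrac15\min(t,t^{-1/2}).$$
We have $\mathbb E\min(1,t)\ge L(A)>\epsilon$. Markov's inequality gives $\Pr(t>2R^2/\epsilon)\le\epsilon/2$. When $t\le2R^2/\epsilon$, we have $\min(t,t^{-1/2})\ge\min(1,t)\sqrt{\epsilon/2}/R$. Hence
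$$\mathcal I(A)\ge\frac15\cdot\frac\epsilon2\cdot\frac{\sqrt{\epsilon/2}}R\ge\frac{\epsilon^{3/2}}{15R}.\qquad∎$$
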